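\documentclass[10pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbf e}
\newcommand{\R}{\mathbb R}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dv}{\operatorname{div}}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}

\begin{document}

\begin{center}
{\Large\bf Exact controllability of second grade fluids with Navier-slip\\[1mm]
boundary conditions by one scalar force:\\[1mm] a geometric characterization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We study the second grade fluid equations, including the $\alpha$-Euler equations, in a smooth bounded domain of dimension two or three with frictionless Navier-slip boundary conditions. The force is a fixed vector $\e$ multiplied by a scalar control of class $L^2(0,T;H^1)$, compactly supported in a relatively open subset $\omega$ of the closed domain. We prove that every $H^3$ state can be steered exactly to every other one, in any positive time, if and only if two conditions hold. First, on each component of the boundary, $\omega$ contains a point where $\e$ is not tangent and a point where $\e$ is not normal. Second, the domain is not a solid of revolution with axis parallel to $\e$. The cost of the control is then $O(T^{-3/2})$ as $T\to0$. When $\omega$ is not dense, this order is optimal for bringing a generic state to rest.\vspace{2mm}\\
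{\bf Key words.} Exact controllability, second grade fluid, Navier-slip boundary conditions, scalar control, return method.\vspace{2mm}\\
{\bf AMS Subject Classification.} 93B05, 76D55, 76A05, 35Q35.
\end{abstract}

\section{Introduction and main results}

This paper is concerned with the exact controllability of an incompressible second grade fluid driven by a localized force of fixed direction. The state equation reads
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_t(y-\alpha\Delta y)-\nu\Delta y+\curl(y-\alpha\Delta y)\times y+\nabla\pi=h\,\e&\quad\mbox{in } Q,\vspace{1mm}\\
\dv y=0&\quad\mbox{in } Q,\vspace{1mm}\\
y\cdot n=0,\qquad (Dy\,n)_\tau=0&\quad\mbox{on }\Sigma,\vspace{1mm}\\
y(0)=y_0&\quad\mbox{in }\Omega.
\end{array}\right.
\end{equation}
Here $y$ is the velocity, $\pi$ the pressure, $\alpha>0$ the viscoelastic parameter and $\nu\ge0$ the viscosity. The open set $\Omega\subset\R^d$, $d\in\{2,3\}$, is bounded and connected, with boundary $\Gamma$ of class $C^\infty$ and outward normal $n$. We write $I=]0,T[$, $Q=I\times\Omega$, $\Sigma=I\times\Gamma$, $Dy=\frac12(\nabla y+\nabla y^\top)$ and $v_\tau=v-(v\cdot n)n$. In curls and vector products, plane fields are given a zero third component. The unit vector $\e\in\R^d$ is fixed and the control is the \emph{scalar} function $h$. The state space $X$ consists of the fields of $H^3(\Omega)$ that satisfy $(\ref{state})_{2,3}$.

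For $\nu=0$ one obtains the $\alpha$-Euler equations of Holm, Marsden and Ratiu \cite{HMR}. The $H^3$ theory, which is global in time in dimension two, is due to Cioranescu and Ouazar \cite{CO} for Dirichlet conditions and to Busuioc and Ratiu \cite{BR} for Navier-slip conditions. In the plane slip case, Arada and Cipriano \cite{AC} considered the problem of bringing the velocity close to a target in the least squares sense. They obtained optimal controls and necessary optimality conditions; see \cite{ACC,Ki} for later developments. These works do not ask whether a target can be reached. The closest controllability result for these fluids that we know of in the literature is that of Ngo and Raugel \cite{NR}. They prove approximate controllability in $H^3$, for $H^4$ data on the two-dimensional torus, by finitely many Fourier modes acting on the whole torus.

The linear theory points to a negative answer. The linearization of (\ref{state}) at rest is pseudo-parabolic. Scalar models of this type are not null controllable from a fixed region, although they become so if the region moves suitably \cite{CS}. Null controllability also fails for linear Jeffreys fluids \cite{MMR}.

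Much more is known for Newtonian and perfect fluids. By the return method, Coron \cite{C96a} and Glass \cite{G} proved the exact boundary controllability of the Euler equations when the controlled part meets every component of the boundary. For the Navier-Stokes equations with slip conditions we refer to \cite{C96b,CMS}. With a force of fixed direction, the three-dimensional Stokes system may fail to be controllable \cite{LZ}, yet Coron and Lissy \cite{CL} proved local null controllability of the Navier-Stokes equations. Global controllability to trajectories with a scalar control is treated in the recent preprint of Huang, Liu, Zhang and Zhuo \cite{HLZZ}, where the convection term generates the missing components. These results on scalar controls concern a parabolic system. System (\ref{state}) has no smoothing effect, and every singularity of the initial state has to be removed by the control itself.

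Our objective is to determine all the triples $(\Omega,\omega,\e)$ for which (\ref{state}) is exactly controllable. The control region $\omega$ is a relatively open subset of $\overline\Omega$. A control is called \emph{admissible} if
$$h\in L^2(I;H^1(\Omega))\quad\mbox{and}\quad h=0\mbox{ outside } I\times S\mbox{ for some compact set } S\subset\omega .$$
We say that $h$ \emph{drives $y_0$ to $y_T$} if (\ref{state}) has a solution on $[0,T]$, in the sense of Definition \ref{def}, with $y(T)=y_T$. Such a solution is unique. In dimension three, its existence up to time $T$ is part of the assertion. The relevant conditions are the following.
\begin{itemize}
\item[(C1)] For every connected component $\Gamma_i$ of $\Gamma$, the set $\omega\cap\Gamma_i$ contains a point where $\e\cdot n\neq0$ and a point where $\e_\tau\ne0$.
\item[(C2)] If $d=3$, then $\Omega$ is not a solid of revolution with axis parallel to $\e$.
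\end{itemize}

There are three difficulties. The momentum $y-\alpha\Delta y$ is transported by the flow, so every particle, including those on the wall, has to pass through $\omega$. It must do so several times, with deformations that turn $\e$ into $d$ independent directions. Next, a force parallel to $\e$ does not directly produce such a flow. We generate the other components by fast oscillations, following the convexification idea of Agrachev and Sarychev \cite{AS} (see also \cite{S,NR}). A high frequency computation yields all forces up to at most three directions, which correspond to conservation laws in the whole space. These directions are recovered from the interaction with the wall, by propagating a sign condition through analyticity. Finally, convexification is only approximate. Shirikyan \cite{S} combined it with a fixed point argument to control finite-dimensional projections exactly. Here we cancel its entire error along the particle paths, and close the argument by using the two derivatives gained in passing from the momentum to the velocity.

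\begin{theorem}\label{main1}
Let $\alpha>0$, $\nu\ge0$, and let $\Omega$, $\omega$, $\e$ be as above. The following statements are equivalent.
\begin{itemize}
\item[(i)] For every $T>0$ and all $y_0,y_T\in X$, some admissible control drives $y_0$ to $y_T$ in time $T$.
\item[(ii)] The set of $y_0\in X$ that an admissible control can drive to rest in some finite time is not meagre in $X$.
\item[(iii)] Conditions {\rm(C1)} and {\rm(C2)} hold.
\end{itemize}
\end{theorem}

For example, in an ellipse or in an ellipsoid with three different axes, any direction $\e$ and any $\omega$ that meets the wall will do, however small. In a three-dimensional ball no direction will do, even if $\omega=\overline\Omega$. Our second result gives the cost. We set $\|y\|_V^2=\|y\|_{L^2}^2+2\alpha\|Dy\|_{L^2}^2$.

\begin{theorem}\label{main2}
{\rm(a)} Assume {\rm(C1)} and {\rm(C2)}. There exist $\delta_0,C>0$, depending only on $\Omega,\omega,\e,\alpha$, with the following property. If $y_0,y_T\in X$ and $T(\nu+\|y_0\|_{H^3}+\|y_T\|_{H^3})\le\delta_0$, then $y_0$ is driven to $y_T$ in time $T$ by an admissible control such that
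$$\|h\|_{L^2(I;H^1)}\le C\,T^{-3/2}.$$
{\rm(b)} Assume that $\omega$ is not dense in $\overline\Omega$. There exist $c>0$, depending only on $\Omega$ and $\omega$, and a residual set $\mathcal R\subset X$ such that every admissible control driving some $y_0\in\mathcal R$ to rest in a time $T>0$ satisfies
$$\|h\|_{L^2(Q)}\ge c\,T^{-3/2}-T^{-1/2}\|y_0\|_V .$$
\end{theorem}

In the situation of (b), the cost of stopping the fluid in a given time does not tend to zero with the initial state. We stress that the necessity of (C1) refers to the class of controls fixed above, and that no uniformity as $\alpha\to0$ is claimed.

The paper is organized as follows. Section 2 collects notation and preliminary results, and Section 3 puts the state equation in transport form. A reference trajectory is built in Section 4, and the forces generated by the nonlinear term are identified in Section 5. Section 6 solves the control problem for small data, and Section 7 treats the obstructions. The two theorems are proved in Section 8.

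\section{Notation and preliminary results}

The norms of $L^q(\Omega)$ and $W^{k,q}(\Omega)$ are $\|\cdot\|_q$ and $\|\cdot\|_{k,q}$, and $(\cdot,\cdot)$ is the scalar product of $L^2(\Omega)$. We use the conventions $(\nabla y)_{ij}=\partial_jy_i$ and $(a\otimes b)_{ij}=a_ib_j$. By a \emph{gradient} we mean an element of $\nabla H^1(\Omega)$. Since $d\le3$, we have $H^1\subset L^6$, $H^3\subset W^{2,6}\subset C^{1,1/2}(\overline\Omega)$, and the embedding $W^{2,4}\subset C^1(\overline\Omega)$ is compact. Moreover, $W^{1,4}$ is an algebra whose elements are multipliers of $H^1$. We set
$$V=\{v\in H^1(\Omega)\mid \dv v=0,\ v\cdot n=0\mbox{ on }\Gamma\},\qquad
W=\{v\in V\cap H^2(\Omega)\mid (Dv\,n)_\tau=0\mbox{ on }\Gamma\},$$
so that $X=W\cap H^3(\Omega)$, and
$$\sigma(y)=y-\alpha\Delta y,\qquad \kappa=\nu/\alpha,\qquad (y,z)_V=(y,z)+2\alpha(Dy,Dz).$$
By Korn's inequality, $\|\cdot\|_V$ is equivalent to the $H^1$ norm. Green's formula gives
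\begin{equation}\label{green}
(\sigma(y),z)=(y,z)_V\qquad\mbox{for } y\in W,\ z\in V.
\end{equation}
For $f\in L^2(\Omega)$, let $Kf\in V$ be defined by $(Kf,z)_V=(f,z)$ for all $z\in V$. The operator $K$ is symmetric on $L^2(\Omega)$ and vanishes on gradients, and $K\sigma(y)=y$ for $y\in W$. We use the classical regularity theory of the Stokes system with slip conditions (see \cite{ADN,SS,AR}).

\begin{lemma}\label{stokes}
The operator $K$ is bounded from $H^k(\Omega)$ to $W\cap H^{k+2}(\Omega)$ for every integer $k\ge0$, and from $L^4(\Omega)$ to $W^{2,4}(\Omega)$. For every $f\in L^2(\Omega)$, the field $f-\sigma(Kf)$ is a gradient.
\end{lemma}

Let $K_0$ be the Fourier multiplier on $\R^d$ with symbol $(1+\alpha|\xi|^2)^{-1}(\mathrm{Id}-\xi\otimes\xi/|\xi|^2)$, and let $\mathcal P=\Delta(1-\alpha\Delta)$.

\begin{lemma}\label{kernel}
There is a matrix $R$, real analytic on $\Omega\times\Omega$, such that
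$$Kf(x)=K_0f(x)+\int_\Omega R(x,x')f(x')\,dx'\qquad\mbox{for } f\in C_c^\infty(\Omega),\ x\in\Omega.$$
\end{lemma}
\begin{proof}
Both $Kf$ and $K_0f$ solve $\mathcal Py=\Delta f-\nabla\dv f$ in $\Omega$. Hence the Schwartz kernel $R$ of $K-K_0$ satisfies $\mathcal P_xR=0$, and by symmetry $\mathcal P_{x'}R=0$. The operator $\mathcal P_x+\mathcal P_{x'}$ is elliptic with constant coefficients, so $R$ is analytic.
\end{proof}

\begin{lemma}\label{extension}
Every smooth tangent field $w$ on $\Gamma$ is the trace of a field of $W\cap C^\infty(\overline\Omega)$.
\end{lemma}
\begin{proof}
Let $\varrho$ be the distance to $\Gamma$ and let $\theta$ be a cutoff, equal to one near $\Gamma$ and supported in a thin collar. We extend boundary fields as constants along the normals, so that $\nabla\varrho=-n$. For a second tangent field $w'$, set
$$y=\curl(\theta\varrho\,n\times w),\qquad y'=\curl(\theta\varrho^2\,n\times w').$$
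These fields are divergence free. On $\Gamma$ we have $y=w$, $y'=0$ and $\nabla y'=-2w'\otimes n$, so $Dy'\,n=-w'$. If we choose $w'=(Dy\,n)_\tau$, then $y+y'\in W$.
\end{proof}

For vector fields $y,m$ and a diffeomorphism $\Phi$ of $\overline\Omega$, we write
$$L_ym=y\cdot\nabla m+(\nabla y)^\top m,\qquad \Phi^*m=(\nabla\Phi)^\top\, m\circ\Phi .$$
Direct computations give
\begin{equation}\label{lie}
\curl m\times y=L_ym-\nabla(y\cdot m),\qquad L_y\nabla g=\nabla(y\cdot\nabla g),\qquad \Phi^*\nabla g=\nabla(g\circ\Phi),
\end{equation}
\begin{equation}\label{liedual}
(L_ym,z)=(m,z\cdot\nabla y-y\cdot\nabla z)\qquad\mbox{for } y\in W,\ m,z\in H^1(\Omega).
\end{equation}

\begin{lemma}\label{flow}
Let $q\in\{4,6\}$ and $y\in L^\infty(I;W\cap W^{2,q}(\Omega))$, and let $\Phi_t$ be the flow of $y$, with $\Phi_0=\mathrm{id}$.
\begin{itemize}
\item[(a)] $\Phi_t$ is a volume preserving diffeomorphism of $\overline\Omega$ that preserves each component of $\Gamma$. The norms of $\Phi_t^{\pm1}$ in $W^{2,q}$, and those of the operators $(\Phi_t^*)^{\pm1}$ on $L^2$, $L^4$ and $H^1$, are bounded in terms of $T$ and of the norm of $y$.
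\item[(b)] For $m\in H^1(Q)$, we have $\frac{d}{dt}\Phi_t^*m=\Phi_t^*(\partial_tm+L_ym)$.
\item[(c)] For $x\in\Gamma$, the matrix $\nabla\Phi_t(x)$ maps tangent vectors to tangent vectors and normal vectors to normal vectors.
\end{itemize}
\end{lemma}
\begin{proof}
Assertion (a) is standard: one differentiates the equation of the flow twice and uses $\det\nabla\Phi_t=1$ and Gronwall's inequality. Assertion (b) is the chain rule for the bi-Lipschitz map $(t,x)\mapsto(t,\Phi_t(x))$, combined with $\partial_t\nabla\Phi_t=(\nabla y\circ\Phi_t)\nabla\Phi_t$.

Tangent vectors are preserved because $\Gamma$ is. Let $\tau_k(t)$ be the images of a basis of the tangent space at $x$, and let $\eta(t)=\nabla\Phi_t(x)n(x)$. The slip condition yields
$$\tfrac{d}{dt}(\tau_k\cdot\eta)=2\,\tau_k\cdot Dy\,\eta=2\,\tau_k\cdot Dy\,\eta_\tau .$$
Since $|\eta_\tau|\le c\sum_k|\tau_k\cdot\eta|$ and $\eta_\tau(0)=0$, Gronwall's inequality gives $\eta_\tau\equiv0$.
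\end{proof}

\section{State equation}

\begin{definition}\label{def}
A solution of $(\ref{state})$ is a field $y\in L^\infty(I;X)\cap H^1(I;H^2(\Omega))$ with $y(0)=y_0$ that satisfies $(\ref{state})_1$ for some $\pi\in L^2(I;H^1(\Omega))$.
\end{definition}

The variational solutions considered in \cite{AC} belong to this class, since they satisfy $\partial_ty=K(h\e+\nu\Delta y-\curl\sigma(y)\times y)$. By (\ref{lie}), if $y$ is a solution, then $m=\sigma(y)$ satisfies
\begin{equation}\label{impulse}
\partial_tm+L_ym+\kappa(m-y)=h\,\e+\nabla g,\qquad y=Km,
\end{equation}
for some $g\in L^2(I;H^1(\Omega))$. This is the well-known form of the equation that expresses Kelvin's theorem (cf.\ \cite{HMR}). It is useful here because $m$ need not satisfy any divergence or boundary condition.

\begin{proposition}\label{converse}
If $m\in L^\infty(I;H^1(\Omega))\cap H^1(Q)$ satisfies $(\ref{impulse})$, then $y=Km$ is a solution of $(\ref{state})$ with $y_0=Km(0)$.
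\end{proposition}
\begin{proof}
By Lemma \ref{stokes}, $y$ has the required regularity and $m-\sigma(y)$ is a gradient belonging to $H^1(Q)$. By (\ref{lie}), its image under $\partial_t+L_y+\kappa$ is again a gradient. Thus $\sigma(y)$ satisfies (\ref{impulse}) with another $g$, and this is $(\ref{state})_1$.
\end{proof}

\begin{proposition}\label{weberprop}
For given $y_0$ and $h$, system $(\ref{state})$ has at most one solution. If $y$ is a solution and $\Phi_t$ is its flow, then
\begin{equation}\label{energy}
\|y(t)\|_V\le\|y_0\|_V+T^{1/2}\|h\|_{L^2(Q)} .
\end{equation}
If moreover $y(T)=0$, then $\sigma(y_0)+w$ is a gradient, where
\begin{equation}\label{weber}
w=\int_0^Te^{\kappa t}\big(\kappa\,\Phi_t^*y+(h\circ\Phi_t)\,\Phi_t^*\e\big)\,dt .
\end{equation}
\end{proposition}
\begin{proof}
Testing the equation with $y$ gives $\frac12\frac d{dt}\|y\|_V^2\le(h\e,y)$, whence (\ref{energy}). The last assertion follows by applying $e^{\kappa t}\Phi_t^*$ to (\ref{impulse}) and integrating in time.

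Let $\tilde y$ be a second solution and $z=y-\tilde y$. The same operation on the difference of the two equations gives
$$z(t)=K(\Phi_t^*)^{-1}\int_0^te^{\kappa(s-t)}\Phi_s^*\big(\kappa z-L_z\sigma(\tilde y)\big)\,ds.$$
Since $\|L_z\sigma(\tilde y)\|_2\le c\|z\|_{H^2}\|\tilde y\|_{H^3}$, we obtain $\|z(t)\|_{H^2}\le c\int_0^t\|z\|_{H^2}\,ds$, and so $z=0$.
\end{proof}

\section{Reference trajectory}

In this section we assume (C1). We fix an open ball $B$ with $\overline B\subset\omega\cap\Omega$ and temporarily allow all directions of force in $B$. Let
$$\mathcal Y=\{Kf\mid f\in C_c^\infty(B;\R^d)\},$$
and let $\mathcal G$ be the group of diffeomorphisms of $\overline\Omega$ generated by the flows of the fields of $\mathcal Y$.

\begin{lemma}\label{jets}
Let $x\in\overline\Omega$ and let $\ell(y)$ be a linear function of $(y(x),\nabla y(x))$. If $\ell$ vanishes on $\mathcal Y$, then it vanishes on $W\cap W^{2,4}(\Omega)$.
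\end{lemma}
\begin{proof}
By Lemma \ref{stokes}, there is $z\in L^{4/3}(\Omega)$ with $\ell(Kf)=(z,f)$ for all $f\in L^4(\Omega)$. By assumption $z=0$ in $B$, and $\dv z=0$ because $K$ vanishes on gradients. For $\psi\in C_c^\infty(\Omega\setminus\{x\};\R^d)$, the field $\phi=\Delta\psi-\nabla\dv\psi$ belongs to $W$, and
$$(z,\mathcal P\psi)=(z,\sigma(\phi))=\ell(\phi)=0.$$
Therefore $z$ is analytic in the connected set $\Omega\setminus\{x\}$, and $z=0$. It follows that $\ell(y)=\ell(K\sigma(y))=0$ for all $y\in W\cap W^{2,4}(\Omega)$.
\end{proof}

\begin{lemma}\label{steer}
For all $x\in\overline\Omega$ and $\xi\in\R^d\setminus\{0\}$, there exists $\Phi\in\mathcal G$ such that $\Phi(x)\in\omega$ and $\e\cdot\nabla\Phi(x)\xi\neq0$.
\end{lemma}
\begin{proof}
We proceed in two steps.

\smallskip\noindent{\it Step 1. $\mathcal G$ is transitive on $\Omega$ and on each component of $\Gamma$.} At an interior point, any value and any traceless gradient are attained by a compactly supported divergence free field. By Lemmas \ref{jets} and \ref{extension}, the space $\{y(x)\mid y\in\mathcal Y\}$ is thus $\R^d$ if $x\in\Omega$, and the tangent space if $x\in\Gamma$. Choose fields of $\mathcal Y$ whose values at $x$ form a basis of this space, compose their flows, and apply the inverse function theorem. This shows that the orbits of $\mathcal G$ are open in $\Omega$ or in $\Gamma$. The claim follows by connectedness.

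\smallskip\noindent{\it Step 2. Turning the vector.} Suppose that $x'=\Phi(x)\in\omega$ and that $\eta=\nabla\Phi(x)\xi$ is orthogonal to $\e$. It suffices to find a smooth $y\in W$ with
\begin{equation}\label{turn}
\e\cdot\nabla y(x')\eta\ne0 .
\end{equation}
Indeed, by Lemma \ref{jets} there is then such a field in $\mathcal Y$, and we compose $\Phi$ with its flow for a short time.

If $x\in\Omega$, we take $x'\in B$ and $\nabla y(x')=\e\otimes\eta$, which is traceless.

If $x\in\Gamma_i$ and $\xi$ is normal, we take $x'\in\omega\cap\Gamma_i$ with $\e\cdot n(x')\neq0$. Then $\e\cdot\eta\ne0$ by Lemma \ref{flow}(c), and nothing more is needed.

If $x\in\Gamma_i$ and $\xi$ is not normal, we take $x'\in\omega\cap\Gamma_i$ with $\e_\tau(x')\ne0$. By Lemma \ref{flow}(c), the tangential part $\eta_\tau$ of $\eta$ at $x'$ is not zero. Let $y\in W$ be a smooth extension of the tangent field $x''\mapsto(\eta_\tau\cdot(x''-x'))\,\e_\tau(x'')$. At $x'$ we have $\nabla y\,\tau=(\eta_\tau\cdot\tau)\e_\tau$ for every tangent vector $\tau$. The slip condition gives $\tau\cdot\nabla y\,n=-n\cdot\nabla y\,\tau=0$, and then $\dv y=0$ gives $\nabla y\,n=-(\e_\tau\cdot\eta_\tau)n$. Since $\e\cdot\eta=0$, we get
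$$\e\cdot\nabla y(x')\eta=|\e_\tau|^2|\eta_\tau|^2+(\e_\tau\cdot\eta_\tau)^2>0,$$
which is (\ref{turn}).
\end{proof}

\begin{proposition}\label{reference}
There exist $\bar m\in C_c^\infty(]0,1[\times B;\R^d)$, a nonnegative $\chi\in C^\infty(\overline\Omega)$ with compact support in $\omega$, and $c_0>0$ such that the flow $\bar\Phi_t$ of $\bar y=K\bar m$ satisfies
\begin{equation}\label{gram}
\int_0^1\chi(\bar\Phi_t(x))\,\big(\e\cdot\nabla\bar\Phi_t(x)\xi\big)^2\,dt\ge2c_0|\xi|^2\qquad\mbox{for all } x\in\overline\Omega,\ \xi\in\R^d.
\end{equation}
\end{proposition}
\begin{proof}
The conclusion of Lemma \ref{steer} is an open condition on $(x,\xi)$. We can therefore cover $\overline\Omega\times\mathbb S^{d-1}$ by finitely many compact sets, on each of which it holds with a single $\Phi^j\in\mathcal G$. Choose $\chi$ equal to one at all the corresponding points $\Phi^j(x)$.

Each of the maps $\Phi^1$, $\Phi^2\circ(\Phi^1)^{-1},\dots$ is a finite composition of time-one flows of fields of $\mathcal Y$. List these fields as $Kf_1,Kf_2,\dots$ in the order in which they act. Set $\bar m=\sum_kb_k(t)f_k$, where the $b_k$ are smooth functions with integral one, supported in successive disjoint compact subintervals of $]0,1[$. Then $\bar\Phi_t$ passes through every $\Phi^j$. The integral in (\ref{gram}) is thus a positive continuous function on $\overline\Omega\times\mathbb S^{d-1}$.
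\end{proof}

\section{Forces generated by the nonlinear term}

Consider the convex cone
$$\mathcal C=\Big\{h\,\e+\nabla g-\sum_{l=1}^kL_{K(\varphi_l\e)}(\varphi_l\e)\ \Big|\ k\in\mathbb N,\ h,g,\varphi_l\in C_c^\infty(B;\R)\Big\}.$$
Its elements are the forces that a rapidly oscillating scalar control produces on average. The next result is the key to the reduction to one component.

\begin{proposition}\label{density}
If {\rm(C2)} holds, then $\mathcal C$ is dense in $L^4(B;\R^d)$.
\end{proposition}
\begin{proof}
We choose coordinates in which $\e$ is the first basis vector, and write $\xi=(\xi_1,\xi')$. For a scalar function $\varphi$, let $A\varphi=\e\cdot K(\varphi\e)$. Then
$$L_{K(\varphi\e)}(\varphi\e)=\big(K(\varphi\e)\cdot\nabla\varphi\big)\e+\varphi\nabla A\varphi .$$
If $\mathcal C$ is not dense, the Hahn-Banach theorem provides a nonzero $p\in L^{4/3}(B)$ which is nonpositive on $\mathcal C$. This means that
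\begin{equation}\label{polar}
p_1=0,\qquad\dv p=0,\qquad \mathcal Q(\varphi):=\int\varphi\,p\cdot\nabla A\varphi\,dx\ge0\quad\mbox{for all }\varphi\in C_c^\infty(B).
\end{equation}
We reach a contradiction in three steps.

\smallskip\noindent{\it Step 1. $p$ is a rigid motion.} The $(1,1)$ entry of the symbol of $K_0$ is
$$k(\xi)=\frac{|\xi'|^2}{|\xi|^2(1+\alpha|\xi|^2)} .$$
Let $a\in C_c^\infty(B)$ be real, $\xi\ne0$ and $\varphi_\lambda=a\,e^{i\lambda\xi\cdot x}$. As $\lambda\to\infty$,
$$A\varphi_\lambda=e^{i\lambda\xi\cdot x}\big(k(\lambda\xi)a-i\nabla k(\lambda\xi)\cdot\nabla a+r_\lambda\big),\qquad\|r_\lambda\|_{C^1(\overline B)}=O(\lambda^{-4}).$$
Indeed, the smooth kernel of Lemma \ref{kernel} gives a rapidly decreasing contribution. For $K_0$, we expand $k(\lambda\xi+\eta)$ to first order when $|\eta|\le\lambda|\xi|/2$, and use the rapid decay of $\hat a(\eta)$ elsewhere. Consequently
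$$\mathrm{Re}\big(\overline{\varphi_\lambda}\,\nabla A\varphi_\lambda\big)=\tfrac12\lambda\xi\,\big(\nabla k(\lambda\xi)\cdot\nabla(a^2)\big)+\tfrac12k(\lambda\xi)\nabla(a^2)+O(\lambda^{-3})$$
uniformly in $B$. The integral of this field against $p$ is $\mathcal Q(\mathrm{Re}\,\varphi_\lambda)+\mathcal Q(\mathrm{Im}\,\varphi_\lambda)\ge0$, and the second term does not contribute because $\dv p=0$. Moreover $\alpha\lambda^3\nabla k(\lambda\xi)\to\nabla k_0(\xi)$, where $k_0(\xi)=|\xi'|^2/|\xi|^4$. Multiplying by $\lambda^2$ and passing to the limit, we obtain
$$\nabla k_0(\xi)\cdot M\xi\ge0\quad\mbox{for all }\xi\ne0,\qquad\mbox{where } M_{ij}=\int p_j\,\partial_i(a^2)\,dx .$$
The first column of $M$ vanishes, so $M\xi=(b\cdot\xi',M'\xi')$ for some vector $b$ and some matrix $M'$. The inequality reads
$$(\xi_1^2-|\xi'|^2)\,\xi'\cdot M'\xi'-2|\xi'|^2\xi_1\,b\cdot\xi'\ge0 .$$
Taking $\xi_1=0$ and letting $\xi_1\to\infty$ shows that $\xi'\cdot M'\xi'=0$. The remaining term is odd in $\xi_1$, so $b=0$. Thus $M$ is skew-symmetric for every $a$. The squares $a^2$ span $C_c^\infty(B)$, and therefore $Dp=0$ in the sense of distributions. Hence $p(x)=p_0+Jx$ with $J$ skew-symmetric, and $p_1\equiv0$ implies $J\e=0$. We extend $p$ to $\R^d$ by this formula. Then $\mathcal Q$ is a continuous quadratic form on $L^2(\Omega)$.

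\smallskip\noindent{\it Step 2. $\mathcal Q$ is nonnegative on $L^2(\Omega)$.} The symbol $k$ is invariant under the rotations that fix $\e$. So the skew-symmetric operator $p\cdot\nabla$ commutes with the symmetric multiplier of symbol $k$, and this multiplier does not contribute to $\mathcal Q$. By Lemma \ref{kernel},
$$\mathcal Q(\varphi)=\iint\Theta(x,x')\varphi(x)\varphi(x')\,dx\,dx'\qquad\mbox{for }\varphi\in C_c^\infty(\Omega),$$
where $\Theta(x,x')=p(x)\cdot\nabla_xR_{11}(x,x')$ is analytic on $\Omega\times\Omega$.

Fix a real $\varphi\in C_c^\infty(\Omega)$ and a connected open set $\Omega'\Subset\Omega$ containing $B$ and the support of $\varphi$. For small $\varepsilon$, the kernel $\Theta$ extends to a bounded holomorphic function on $U\times U$, where $U=\{z\in\mathbb C^d\mid \mathrm{Re}\,z\in\Omega',\ |\mathrm{Im}\,z|<\varepsilon\}$. Let $\mathcal H$ be the Hilbert space of square integrable holomorphic functions on $U$. Each $\psi\in C_c^\infty(\Omega')$ defines a bounded functional $F\mapsto\int_{\Omega'}F\psi\,dx$ on $\mathcal H$, whose norm we denote by $|\psi|_*$. Applying this in each variable, we find
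$$\Big|\iint\Theta(x,x')\psi(x)\tilde\psi(x')\,dx\,dx'\Big|\le\|\Theta\|_{L^2(U\times U)}\,|\psi|_*\,|\tilde\psi|_* .$$
An element of $\mathcal H$ that vanishes on $B$ is zero, so the functionals coming from $C_c^\infty(B;\mathbb C)$ are dense in the dual of $\mathcal H$. Choose $\psi_j\in C_c^\infty(B;\mathbb C)$ with $|\psi_j-\varphi|_*\to0$. Since $U$ is invariant under conjugation, we have $|\bar\psi|_*=|\psi|_*$, and we may replace $\psi_j$ by its real part. Then $\mathcal Q(\varphi)=\lim\mathcal Q(\psi_j)\ge0$ by (\ref{polar}). The claim follows by density.

\smallskip\noindent{\it Step 3. $p$ is tangent to $\Gamma$.} The constant field $\e$ is a gradient, so $A1=0$. For $\varphi\in L^2(\Omega)$ and $s\in\R$, Step 2 gives
$$0\le\mathcal Q(\varphi+s)=\mathcal Q(\varphi)+s\int_\Gamma(p\cdot n)\,A\varphi\,dS .$$
The boundary integral must therefore vanish for every $\varphi$. Define $z\in V$ by
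$$(z,v)_V=\int_\Gamma(p\cdot n)\,v_1\,dS\qquad\mbox{for all } v\in V.$$
The choice $v=K(\varphi\e)$ gives $(z_1,\varphi)=0$, so $z_1=0$. The choice $v=z$ then gives $z=0$. Finally, by Lemma \ref{extension} we may take $v$ with trace $(p\cdot n)\e_\tau$, and we deduce that $(p\cdot n)\e_\tau=0$ on $\Gamma$. Where $\e_\tau=0$ we have $n=\pm\e$ and $p\cdot n=\pm p_1=0$. Hence $p\cdot n=0$ on all of $\Gamma$.

The flow of $p$ is thus a group of isometries that preserves $\Omega$, and it fixes the centre of mass of $\Omega$. As $p\neq0$, it is a nontrivial group of rotations. Since $J\e=0$, we must have $d=3$ and the axis is parallel to $\e$. This contradicts (C2).
\end{proof}

\section{Controllability for small data}

\begin{proposition}\label{local}
Assume {\rm(C1)} and {\rm(C2)}, and let $T=1$. There exist $\delta,C>0$, depending only on $\Omega,\omega,\e,\alpha$, with the following property. If
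$$0\le\kappa\le\delta,\qquad\|m_0\|_{H^1}\le\delta,\qquad\|m_1\|_{H^1}\le\delta,$$
then $(\ref{impulse})$ has a solution $m\in L^\infty(I;H^1(\Omega))\cap H^1(Q)$ with $m(0)=m_0$ and $m(1)=m_1$, for some admissible control with $\|h\|_{L^\infty(I;H^1)}\le C$.
\end{proposition}
\begin{proof}
Let $\bar m,\bar y,\bar\Phi,\chi,c_0$ be given by Proposition \ref{reference}. There is $\varepsilon_0\in]0,1[$ such that every flow $\Phi$ on $\overline\Omega$ with
\begin{equation}\label{close}
\sup_t\|\Phi_t-\bar\Phi_t\|_{C^1}\le\varepsilon_0
\end{equation}
satisfies
\begin{equation}\label{gram2}
G:=\int_0^1(\chi\circ\Phi_t)\,P_t\otimes P_t\,dt\ge c_0\,\mathrm{Id}\quad\mbox{in }\overline\Omega,\qquad\mbox{where } P_t=\Phi_t^*\e .
\end{equation}
By Gronwall's inequality, there is $\rho>0$ with the following property: if $\tilde y$ is tangent to $\Gamma$ and $\sup_t\|\tilde y-\bar y\|_{2,4}\le2\rho$, then its flow satisfies (\ref{close}) with $\varepsilon_0/2$ in place of $\varepsilon_0$. We equip
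$$\mathcal B=\{v\in W\cap W^{2,4}(\Omega)\mid\|v\|_{2,4}\le\rho\}$$
with the topology of $C^1(\overline\Omega)$, for which it is compact.

We shall choose a tolerance $\eta>0$, then an integer $N$, and finally $\delta\le1$. Constants denoted by $c$ are independent of these three parameters. Constants denoted by $M$ may depend on $\eta$, but not on $N$ or $\delta$. The symbol $o(1)$ refers to $N\to\infty$ with $\eta$ fixed. All estimates are uniform in $\kappa$, $m_0$, $m_1$ and in the path $v$ introduced below. The rest of the proof has five steps.

\smallskip\noindent{\it Step 1. The oscillating part.} The map
$$f(t,v)=\partial_t\bar m(t)+L_{\bar y(t)+v}\,\bar m(t)$$
is continuous from the compact space $[0,1]\times\mathcal B$ to $L^4(B)$. By Proposition \ref{density}, this space is covered by finitely many open sets, on each of which $f$ is within $\eta$ of a fixed element of $\mathcal C$. Combining these elements by a partition of unity, we obtain
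\begin{equation}\label{approx}
\Big\|h^\flat(t,v)\,\e+\nabla g^\flat(t,v)-\sum_{l=1}^{k}\theta_l(t,v)^2L_{K(\varphi_l\e)}(\varphi_l\e)-f(t,v)\Big\|_4\le\eta\qquad\mbox{on }[0,1]\times\mathcal B.
\end{equation}
Here $\varphi_l\in C_c^\infty(B)$, the $\theta_l$ are continuous real functions, and $h^\flat,g^\flat$ are continuous maps into a finite-dimensional subspace of $C_c^\infty(B)$. Choose $\beta_1,\dots,\beta_k\in C_c^\infty(]0,1[)$, supported in disjoint intervals, with $\int\beta_l=0$ and $\int\beta_l^2=1$.

Let $v\in C([0,1];\mathcal B)$ and $t_i=i/N$. For $t_i\le t<t_{i+1}$ we set
$$\zeta(t)=\sum_l\theta_l(t_i,v(t_i))\,\beta_l(Nt-i)\,\varphi_l\,\e,\qquad h^\flat(t)=h^\flat(t_i,v(t_i)),\qquad g^\flat(t)=g^\flat(t_i,v(t_i)).$$
The field $\zeta$ is smooth, parallel to $\e$, and vanishes near every $t_i$. We also set
\begin{align*}
y&=\bar y+K\zeta+v,\\
F&=h^\flat\e+\nabla g^\flat-L_{K\zeta}\zeta-f(t,v(t))-L_{K\zeta}\bar m-L_{\bar y+v}\zeta+\kappa(y-\bar m-\zeta).
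\end{align*}
No time derivative of $\zeta$ appears here, so that
\begin{equation}\label{boundM}
\sup_t\big(\|y\|_{2,4}+\|F\|_{1,4}\big)\le M .
\end{equation}
Suppose that $r$ and $h^\sharp$ satisfy
\begin{equation}\label{eqr}
\partial_tr+L_yr+\kappa r=F+h^\sharp\e,\qquad r(0)=m_0,\qquad r(1)=m_1,
\end{equation}
and that $Kr=v$. Then $m=\bar m+\zeta+r$ joins $m_0$ to $m_1$ and solves (\ref{impulse}) with
\begin{equation}\label{control}
h=\e\cdot\partial_t\zeta+h^\flat+h^\sharp,\qquad g=g^\flat .
\end{equation}

\smallskip\noindent{\it Step 2. The flow $\Phi$ of $y$ satisfies $(\ref{close})$ for large $N$.} Let $\Psi_t$ be the flow of $K\zeta$. The $\beta_l$ have mean zero and are supported in disjoint intervals. Hence, for each $t$, the map $\Psi_t$ is the flow of one of the smooth fields $K(\varphi_l\e)$ at a time of size at most $M/N$. In particular $\sup_t\|\Psi_t-\mathrm{id}\|_{C^3}=o(1)$. Now $\Psi_t^{-1}\circ\Phi_t$ is the flow of
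$$\tilde y=(\nabla\Psi_t)^{-1}\,(\bar y+v)\circ\Psi_t ,$$
and $\|\tilde y-\bar y\|_{2,4}\le\rho+o(1)$ because $\bar y$ is smooth. By the choice of $\rho$, estimate (\ref{close}) holds for large $N$, which we assume from now on. Thus (\ref{gram2}) holds. Since $\det\nabla\Phi_t=1$, the operators $(\Phi_t^*)^{\pm1}$ are bounded on $L^4$ by a constant $c$.

\smallskip\noindent{\it Step 3. Exact solution of $(\ref{eqr})$.} We define
$$E(t)=m_0+\int_0^te^{\kappa s}\Phi_s^*F\,ds,\qquad w=e^\kappa\Phi_1^*m_1-E(1),$$
$$h^\sharp(t)\circ\Phi_t=e^{-\kappa t}(\chi\circ\Phi_t)\,P_t\cdot G^{-1}w,$$
$$r(t)=e^{-\kappa t}(\Phi_t^*)^{-1}\Big(E(t)+\int_0^te^{\kappa s}(h^\sharp\circ\Phi_s)P_s\,ds\Big).$$
At $t=1$ the last integral equals $GG^{-1}w=w$, so $r(1)=m_1$. By (\ref{boundM}) and Lemma \ref{flow}, $P_t$ and $G^{-1}$ are bounded by $M$ in $W^{1,4}$. Therefore $r\in H^1(Q)$ and
\begin{equation}\label{H1}
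\sup_t\big(\|r\|_{H^1}+\|h^\sharp\|_{H^1}\big)\le M .
\end{equation}
Lemma \ref{flow}(b) shows that (\ref{eqr}) holds. Note that $h^\sharp$ vanishes outside the support of $\chi$. In $L^4$ we only need (\ref{close}) and (\ref{gram2}), and we obtain the sharper bound
\begin{equation}\label{L4}
\sup_t\|Kr\|_{2,4}\le c\sup_t\|r\|_4\le c\Big(\|m_1\|_4+\sup_t\|E\|_4\Big).
\end{equation}
Finally, for $z\in V$, equations (\ref{eqr}) and (\ref{liedual}) give
$$(\partial_tKr,z)_V=(F+h^\sharp\e-\kappa r,z)-(r,z\cdot\nabla y-y\cdot\nabla z).$$
By (\ref{boundM}) and (\ref{H1}), $\|\partial_tKr\|_V\le\Lambda$, where $\Lambda$ depends on $\eta$ but not on $N$ or $v$. We introduce the convex set
$$\mathcal K=\big\{v:[0,1]\to\mathcal B\ \big|\ \|v(t)-v(s)\|_V\le\Lambda|t-s|\mbox{ for all } s,t\big\}.$$
On the compact set $\mathcal B$, the distances of $V$ and of $C^1(\overline\Omega)$ are uniformly equivalent. Hence $\mathcal K$ is equicontinuous and compact in $C([0,1];C^1(\overline\Omega))$.

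\smallskip\noindent{\it Step 4. Averaging.} Let $v\in\mathcal K$. On $[t_i,t_{i+1}[$, let $F_i$ be obtained from $F$ by deleting the term with $\kappa$ and by freezing $f(t,v(t))$, $\bar m$, $\bar y$ and $v$ at time $t_i$. By equicontinuity,
$$\|F-F_i\|_4\le M\kappa+o(1).$$
The terms of $F_i$ that are linear in $\zeta$ have mean zero on $[t_i,t_{i+1}]$. The mean of $L_{K\zeta}\zeta$ is the sum in (\ref{approx}), evaluated at $(t_i,v(t_i))$. Thus
$$\Big\|\int_{t_i}^{t_{i+1}}\Phi_{t_i}^*F_i\,dt\Big\|_4\le\frac{c\,\eta}{N}.$$
Next, $F_i(t)$ is a fixed continuous function of $(t_i,v(t_i),Nt-i)\in[0,1]\times\mathcal B\times[0,1]$. It therefore stays in a compact subset of $L^4(\Omega)$ that does not depend on $N$. By (\ref{boundM}), we have $\|\Phi_t-\Phi_{t_i}\|_{C^1}\le M/N$ on $[t_i,t_{i+1}]$. So $\|(\Phi_t^*-\Phi_{t_i}^*)\phi\|_4=o(1)$ for each smooth $\phi$. As these operators are uniformly bounded, the same holds uniformly for $\phi$ in a compact subset of $L^4(\Omega)$. We now sum over the intervals. Replacing $e^{\kappa s}$ by $1$ costs at most $M\kappa$, and an incomplete interval contributes at most $M/N$. We obtain
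$$\sup_t\|E\|_4\le\|m_0\|_4+c\,\eta+M\kappa+o(1),$$
and (\ref{L4}) yields
$$\sup_t\|Kr\|_{2,4}\le c\,\eta+o(1)+M\delta .$$
We choose $\eta$, then $N$, then $\delta$, so that each of the three terms is at most $\rho/3$. The map $v\mapsto Kr$ then sends $\mathcal K$ into itself.

\smallskip\noindent{\it Step 5. The fixed point.} Let $v^j\to v$ in $\mathcal K$, with $N$ now fixed. The corresponding fields $y^j$ converge in $C([0,1];C^1(\overline\Omega))$, and so do their flows and the inverses of these flows. Also $F^j\to F$ in $L^\infty(I;L^4)$. The formulas of Step 3 show that $r^j(t)\to r(t)$ in $L^4$ for every $t$. Since $\mathcal K$ is compact, $Kr^j\to Kr$ in $\mathcal K$.

Schauder's theorem now provides $v\in\mathcal K$ with $Kr=v$. By Step 1, $m=\bar m+\zeta+r$ is the required solution. The control (\ref{control}) is supported in $\overline B\cup\operatorname{supp}\chi\subset\omega$, and by (\ref{H1}) its norm in $L^\infty(I;H^1)$ is at most $MN$.
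\end{proof}

\section{Obstructions to controllability}

Let $\mathcal N$ be the set of $y_0\in X$ that an admissible control can drive to rest in some finite time.

\begin{proposition}\label{obs1}
If {\rm(C1)} fails, then $\mathcal N$ is meagre in $X$.
\end{proposition}
\begin{proof}
There is a component $\Gamma_1$ such that either $\e\cdot n=0$ on $\omega\cap\Gamma_1$, or $\e_\tau=0$ on $\omega\cap\Gamma_1$. This includes the case $\omega\cap\Gamma_1=\emptyset$. Fix $x_0\in\Gamma_1$. Let $b=n(x_0)$ in the first case, and let $b$ be a unit tangent vector at $x_0$ in the second. By Lemma \ref{flow}(c), the flow of any solution satisfies
\begin{equation}\label{blind}
b\cdot(\Phi_t^*\e)(x_0)=\e\cdot\nabla\Phi_t(x_0)b=0\qquad\mbox{whenever }\Phi_t(x_0)\in\omega .
\end{equation}
Let $S_j=\{x\in\overline\Omega\mid\operatorname{dist}(x,\overline\Omega\setminus\omega)\ge1/j\}$. Let $\mathcal N_j$ be the set of states driven to rest in a time $T\le j$ by a control supported in $S_j$, with $\|y\|_{L^\infty(I;H^3)}+\|h\|_{L^2(I;H^1)}\le j$. Since $\mathcal N=\bigcup_j\mathcal N_j$, it suffices to show that each $\mathcal N_j$ is nowhere dense. The constants $c_j$ below are uniform on $\mathcal N_j$.

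\smallskip\noindent{\it Step 1. An estimate near $x_0$.} Let $y_0\in\mathcal N_j$ and let $w$ be given by (\ref{weber}). By Lemma \ref{flow}, $P_t=\Phi_t^*\e$ and $\Phi_t^*y$ are bounded by $c_j$ in $W^{1,6}$, and $\|w\|_{H^1}\le c_j$. Set $O_r=\{x\in\Omega\mid|x-x_0|<r\}$, with $r$ small in terms of $j$. If $x\in O_r$ and $\Phi_t(x)\in S_j$, then $\Phi_t(x_0)\in\omega$, and (\ref{blind}) gives $|b\cdot P_t(x)|\le c_jr^{1/2}$. Hence
$$\|(b\cdot P_t)\nabla(h\circ\Phi_t)\|_{L^2(O_r)}\le c_jr^{1/2}\|h(t)\|_{H^1}.$$
The other contributions to $\nabla(b\cdot w)$ involve $\nabla\Phi_t^*y$ and $(h\circ\Phi_t)\nabla P_t$, which are bounded by $c_j$ in $L^1(I;L^3)$. By H\"older's inequality,
\begin{equation}\label{small}
\|\nabla(b\cdot w)\|_{L^2(O_r)}\le\varepsilon(r):=c_j\big(r^{1/2}+|O_r|^{1/6}\big).
\end{equation}

\smallskip\noindent{\it Step 2. Oscillating test functions.} Let $\xi$ be a unit vector orthogonal to $b$, let $a\in C_c^\infty(O_r)$ with $\|a\|_2=1$, and set
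$$\psi=a\cos(\lambda\xi\cdot x),\qquad z=(\xi\cdot\nabla\psi)\,b-(b\cdot\nabla\psi)\,\xi .$$
The field $z$ is divergence free and compactly supported, so it belongs to $X$. By Proposition \ref{weberprop},
$$(\sigma(y_0),z)=-(w,z)=\big(\xi\cdot\nabla(b\cdot w),\psi\big)+\big(\xi\cdot w,(b\cdot\nabla a)\cos(\lambda\xi\cdot x)\big).$$
We use (\ref{small}) in the first term and integrate by parts in the second. This gives
$$|(\sigma(y_0),z)|\le\varepsilon(r)+c_{j,a}\lambda^{-1}\qquad\mbox{for all } y_0\in\overline{\mathcal N_j}.$$
On the other hand, for large $\lambda$ we have $(\sigma(z),z)\ge\alpha\|\nabla z\|_2^2\ge\alpha\lambda^4/4$ and $\|z\|_{H^3}\le c\lambda^4$, with an absolute constant $c$. If $\overline{\mathcal N_j}$ contained a ball of radius $\rho>0$, it would contain two points differing by $\rho z/\|z\|_{H^3}$. Letting $\lambda\to\infty$, we would get $\rho\alpha/(4c)\le2\varepsilon(r)$. This is false for small $r$.
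\end{proof}

\begin{proposition}\label{obs2}
If {\rm(C2)} fails, then $\mathcal N$ is contained in a closed hyperplane of $X$.
\end{proposition}
\begin{proof}
Place the origin on the axis and let $p(x)=\e\times x$. Then $p\in X$, $Dp=0$ and $p\cdot\e=0$. For a solution $y$, formula (\ref{green}) gives $(\sigma(y),p)=(y,p)$. Testing (\ref{impulse}) with $p$ and using (\ref{liedual}), we find
$$\tfrac d{dt}(y,p)=-(\sigma(y),z),\qquad z=p\cdot\nabla y-y\cdot\nabla p .$$
Let $R_s$ be the rotations generated by $p$. The curve $s\mapsto R_s^{-1}y\circ R_s$ lies in $V$, has constant norm $\|\cdot\|_V$, and has derivative $z$ at $s=0$. Hence $z\in V$ and $(\sigma(y),z)=(y,z)_V=0$. The angular momentum $(y,p)$ is therefore conserved, and $(y_0,p)=0$ for all $y_0\in\mathcal N$.
\end{proof}

\section{Proof of the main results}

\noindent{\bf Proof of Theorem \ref{main2}(a).} If $\delta_0$ is small enough, Proposition \ref{local} applies with $\kappa$ replaced by $T\nu/\alpha$, and with $m_0=T\sigma(y_0)$, $m_1=T\sigma(y_T)$. By Proposition \ref{converse}, we obtain a solution $\hat y$ on $[0,1]$ of the state equation with viscosity $T\nu$. It joins $Ty_0$ to $Ty_T$, and its control $\hat h$ is admissible with $\|\hat h\|_{L^2(0,1;H^1)}\le C$. Then
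$$y(t)=T^{-1}\hat y(t/T),\qquad h(t)=T^{-2}\hat h(t/T)$$
solve (\ref{state}) on $[0,T]$, with $y(T)=y_T$ and $\|h\|_{L^2(I;H^1)}\le CT^{-3/2}$.\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{main1}.} Baire's theorem shows that (i) implies (ii). Propositions \ref{obs1} and \ref{obs2} show that (ii) implies (iii).

Assume (iii), and let $T$, $y_0$, $y_T$ be given. Choose $T_1\in]0,T/2[$ with $T_1(\nu+\|y_0\|_{H^3}+\|y_T\|_{H^3})\le\delta_0$. By Theorem \ref{main2}(a), we can drive $y_0$ to rest on $[0,T_1]$, and drive the rest state to $y_T$ on $[T-T_1,T]$. In between we take $y=0$ and $h=0$. The concatenation is a solution with an admissible control, which proves (i).\hfill$\square$

\medskip\noindent{\bf Proof of Theorem \ref{main2}(b).} Let $\mathcal R$ be the set of $y_0\in X$ such that $\curl\sigma(y_0)\notin L^6(B')$ for every ball $B'\subset\Omega$. For a fixed ball $B'$ and $k\in\mathbb N$, the set $\{y_0\in X\mid\|\curl\sigma(y_0)\|_{L^6(B')}\le k\}$ is closed. It is contained in a proper subspace of $X$, so it has empty interior. Using a countable basis of balls, we see that $\mathcal R$ is residual.

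Suppose that $y_0\in\mathcal R$ is driven to rest in time $T$ by a control supported in a compact set $S\subset\omega$. The set $O$ of points $x\in\Omega$ such that $\Phi_t(x)\notin S$ for all $t\in[0,T]$ is open. On $O$, the field (\ref{weber}) reduces to $\kappa\int_0^Te^{\kappa t}\Phi_t^*y\,dt$, which belongs to $W^{1,6}$. Thus $\curl\sigma(y_0)=-\curl w\in L^6(O)$, and $O$ must be empty. In other words, every particle meets $\omega$.

Since $\omega$ is not dense, there is a ball $B'\subset\Omega$ at a distance $\ell>0$ from $\omega$. Each particle that starts in $B'$ travels a length at least $\ell$. By the conservation of volume and (\ref{energy}),
$$\ell\,|B'|\le\int_0^T\!\!\int_{B'}|y(t,\Phi_t(x))|\,dx\,dt\le T\,|B'|^{1/2}\big(\|y_0\|_V+T^{1/2}\|h\|_{L^2(Q)}\big).$$
This is the claimed inequality, with $c=\ell\,|B'|^{1/2}$.\hfill$\square$

\end{document}
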